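# Nearly nonexpansive extragradient steps in mean square: a √d threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The resolvent of a monotone operator is nonexpansive, but the extragradient step that replaces it in computations is not. We show that a small Gaussian perturbation restores this property in mean square, up to a prescribed defect $\eta$, and we determine the cost.

Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^d$. For $\lambda L\le1$ and small $\eta$, consider piecewise smooth randomized methods that approximate $(I+\lambda F)^{-1}$ with relative error $\eta$ and have mean-square Lipschitz constant $1+\eta$, the two runs sharing their noise. Up to logarithmic factors, the least number of evaluations of $F$ that such a method needs is
$$1+\min\{\lambda L\sqrt d,\ (\lambda L)^2/\eta\}.$$
For suitable $\lambda$ and $\eta$, deterministic piecewise smooth methods need order $d$ evaluations where a randomized method needs 27. As an application, we solve variational inequalities for such $F$ to relative residual $\varepsilon$ with $O(\sqrt d\,\varepsilon^{-1}\log^2(d/\varepsilon))$ evaluations and an output that is $(1+\varepsilon)$-Lipschitz in the starting point. Both guarantees are in mean square.

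## 1 Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex. The equilibrium problem [2] for a bifunction $f$ is:
$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C.$$
We study the case $f(x,y)=\langle F(x),y-x\rangle$, the variational inequality $VI(F,C)$. Throughout, $F$ belongs to the class $\mathcal M_L$ of maps $\mathbb R^d\to\mathbb R^d$ with
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

Viscosity schemes such as that of Takahashi and Takahashi [3] solve an auxiliary equilibrium problem at every iteration. Its solution map, the resolvent, is nonexpansive, and their analysis rests on this fact. The paper [1] replaces the auxiliary problem by the two strongly convex programs of the extragradient method [4]. For a constant step, its inequality (3.6) asserts that nonexpansiveness survives the replacement.

That assertion fails already for variational inequalities, by Gorbunov, Loizou and Gidel [5, Theorem 3.2]. We make no claim about the convergence theorem of [1]. We take up the question behind it: *how many explicit steps does a nearly nonexpansive substitute for the resolvent require?*

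Related questions arise in the study of reproducibility. Attia and Koren [6] proved that Nesterov's method can amplify a change of the starting point exponentially. Zhang, Yang, Karbasi and He [7] treated convex–concave problems with duality gap $\varepsilon$. Gradient descent–ascent has a bounded amplification factor but takes $O(\varepsilon^{-2})$ evaluations. The extragradient method takes $O(\varepsilon^{-1})$, but the bound on its factor is exponential in $1/\varepsilon$. Their regularized methods are both fast and stable. However, these must be tuned to the size of the perturbation, at a cost that diverges as this size tends to zero, so they give no Lipschitz constant.

In this paper, we add a small Gaussian vector to the current point before applying extragradient corrections. For steps of order $1/(L\sqrt d)$, up to a logarithm, the resulting map is nearly nonexpansive in mean square, for all pairs of points (Theorem 3.1). We then prove that no piecewise smooth randomized method improves on the factor $\sqrt d$ (Theorem 3.3). The resulting stable solver (Theorem 4.1) improves on the order $\varepsilon^{-2}$ when $d\ll\varepsilon^{-2}$, up to logarithms.

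Several tools are borrowed. Repeated corrections appear in Nemirovski's prox-method [8], and Lemma 2.2 uses the Gaussian change of variables of Ramer [9]. Assigning separate Jacobians to the stages of a method comes from Runge–Kutta stability theory [10]. Our hard operators are built from laminates, as in [11, 12].

## 2 Preliminaries

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The sign $\lesssim$ hides an absolute constant. The resolvent $J_\lambda=(I+\lambda F)^{-1}$ is firmly nonexpansive, and
$$\|x-J_\lambda x\|=\lambda\|F(J_\lambda x)\|\le\lambda\|F(x)\|.$$

A *method with $N$ evaluations* draws a seed $\omega$, independent of $F$ and $x$, and computes
$$y_j=\varphi_j^\omega(x,a_1,\dots,a_{j-1}),\qquad a_j=F(y_j),\qquad Tx=y_{N+1}.$$
The rules $\varphi_j$ are jointly measurable, and no linearity or span condition is imposed. The method is *deterministic* if it has no seed.

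It is *piecewise smooth* if, for almost every $\omega$, there is an open set $O_\omega$ of tuples $(x,a_1,\dots,a_N)$, depending measurably on $\omega$ and with null complement, on which the rules are $C^1$ and $y_1,\dots,y_N$ are distinct. This permits branching, rounding and finite differences.

We call $T$ a *$(\delta,\eta)$-resolvent method* for the step $\lambda$ if, for all $F\in\mathcal M_L$ and all $x,x'$:

$A_1$. $\ \|Tx-J_\lambda x\|_{L^2}\le\delta\lambda\|F(x)\|$;

$A_2$. $\ \|Tx-Tx'\|_{L^2}\le(1+\eta)\|x-x'\|$, with the same seed at both points.

Our scheme has parameters $\tau>0$ and $p\in\mathbb N$, and its seed is a standard Gaussian vector $\xi$:
$$\begin{cases}y^0=X=x+\sigma\xi,\qquad \sigma=\tau\lambda\|F(x)\|,\\ y^{i+1}=\operatorname{argmin}_{y\in\mathbb R^d}\{\lambda f(y^i,y)+\tfrac12\|y-X\|^2\}=X-\lambda F(y^i),\\ Tx=y^{2p}.\end{cases}\tag{2.1}$$
It uses $2p+1$ evaluations. Setting $\tau=0$ and $p=1$ gives the extragradient step.

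Put $\Phi=\lambda F$, $\ell=\lambda L$ and $J=J_\lambda$, and define
$$P_0=I,\qquad P_{i+1}=I-\Phi\circ P_i,\qquad r_i=P_i-P_{i+1}.$$
Thus $Tx=P_{2p}(X)$.

**Lemma 2.1.** *If $\ell\le1/10$, then:*

(i) *$\|P_ix-Jx\|$ and $\|r_i(x)\|$ are at most $\ell^i\|\Phi(x)\|$;*

(ii) *$P_i$ is $(1+2\ell^2)$-Lipschitz and $r_i$ is $2\ell/(1-\ell)$-Lipschitz;*

(iii) *$P_i=J\circ(I+r_i)$.*

*Proof.* The map $y\mapsto x-\Phi(y)$ is an $\ell$-contraction with fixed point $Jx$, which gives (i). Part (iii) follows from $(I+\Phi)\circ P_i=I+r_i$.

For (ii), let $h_i=P_ix-P_ix'$, $b_i=\Phi(P_ix)-\Phi(P_ix')$ and $b_{-1}=0$. Then $h_{i+1}=h_0-b_i$, so $\|b_i\|\le\ell\|h_0\|/(1-\ell)$ by induction. This gives the bound for $r_i$. Since $\langle b_i,h_i\rangle\ge0$,
$$\|h_{i+1}\|^2\le\|h_0\|^2-2\langle b_i,b_{i-1}\rangle+\|b_i\|^2\le(1+4\ell^2)\|h_0\|^2.\qquad\square$$

**Lemma 2.2.** *Let $\theta\ge1$, and let $\Psi:\mathbb R^d\to\mathbb R^d$ be $C^1$ and $\kappa$-Lipschitz. Suppose that $g=\|\Psi(0)\|+\kappa(\sqrt d+2\sqrt\theta)$ satisfies $g\sqrt\theta\le1/10$. Then, for every measurable $h:\mathbb R^d\to[0,1]$,*
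$$\mathbb E\,h(\xi+\Psi(\xi))\le e^{2/5}\,\mathbb E\,h(\xi)+2e^{-\theta}.$$

*Proof.* We may assume $g>0$. For $|t|\kappa\le1/2$, the map $I+t\Psi$ is a diffeomorphism. Put
$$\rho_t=\det(I+tD\Psi(\xi))\exp\big(-t\langle\Psi(\xi),\xi\rangle-t^2\|\Psi(\xi)\|^2/2\big).$$
A change of variables gives $\mathbb E[h(\xi+t\Psi(\xi))\rho_t]=\mathbb E\,h(\xi)$ and $\mathbb E\rho_t=1$.

The event $E=\{\|\xi\|\le\sqrt d+2\sqrt\theta\}$ fails with probability at most $e^{-2\theta}$, and $\|\Psi(\xi)\|\le g$ on $E$. The power series of the logarithm gives
$$|\log\det(I+tD\Psi)-t\operatorname{tr}D\Psi|\le t^2\kappa^2d\le t^2g^2.$$
Hence, with $V=\operatorname{tr}D\Psi(\xi)-\langle\Psi(\xi),\xi\rangle$,
$$\log\rho_t\ge tV-\tfrac32t^2g^2\quad\text{on }E.$$
Markov's inequality for $t=-\sqrt\theta/g$ yields $\mathbb P(E,\ V<-\frac52g\sqrt\theta)\le e^{-\theta}$. So $\log\rho_1\ge-4g\sqrt\theta\ge-2/5$ outside an event of probability at most $2e^{-\theta}$, and the claim follows. $\square$

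**Lemma 2.3** (Lieder [13]). *Let $Q$ be nonexpansive with a fixed point $z^*$, and let $z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}Qz^k$. Then $\|z^k-Qz^k\|\le2\|z^0-z^*\|/(k+1)$.*

## 3 Main results

We begin with the upper bounds.

**Theorem 3.1.** *Let $0<\eta\le1/3$ and $\theta=\log(1/\eta)$. Suppose that*
$$\lambda L\le\frac1{100\sqrt{\theta(d+\theta)}},\qquad \tau=\frac{\eta}{2\sqrt d},\qquad(\lambda L)^p\le\frac{\eta^2}{40\sqrt d}.$$
*Then (2.1) is an $(\eta,\eta)$-resolvent method, and it fixes every zero of $F$. If $T'$ is an independent copy of $T$, then $\widehat R=T+T'-I$ also satisfies $A_2$.*

The proof has three steps. Note that $\ell\le1/100$, $\ell^p\le\tau\eta/20$ and $\eta\sqrt\theta\le1$.

**Step 1.** We claim that $A_1$ holds with $\delta=\eta$.

*Proof of Step 1.* We have $\|\Phi(X)\|_{L^2}\le\|\Phi(x)\|+\ell\sigma\sqrt d\le2\|\Phi(x)\|$. By Lemma 2.1(i),
$$\|P_{2p}(X)-J(X)\|_{L^2}\le2\ell^{2p}\|\Phi(x)\|.\tag{3.1}$$
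Also $\|J(X)-Jx\|_{L^2}\le\sigma\sqrt d=\frac\eta2\|\Phi(x)\|$, and the claim follows. If $F(x)=0$, then $Tx=x$.

For $A_2$ we may assume that $F$ is smooth. Indeed, mollification preserves $\mathcal M_L$, the outputs converge for each $\xi$, and Fatou's lemma applies. Fix a point $x$ with $F(x)\ne0$ and a unit vector $e$, and put
$$u_i=DP_i(X)e,\qquad w=DJ(X)e,\qquad \bar w=\mathbb Ew,\qquad v=\|w-\bar w\|_{L^2}.$$

**Step 2.** We claim that
$$\mathbb E\|u_{2p}-\bar w\|^2\le2v^2+\eta/100,\qquad\|\mathbb Eu_{2p}-\bar w\|\le\eta/1000.$$

*Proof of Step 2.* Let $h(y)=\|(I+D\Phi(y))\bar w-e\|^2$. We have $(I+D\Phi(J(X)))w=e$ and $\|w\|\le1$. Therefore $\|\bar w-e\|\le\ell$, $0\le h\le4\ell^2$, and
$$\mathbb E\,h(J(X))\le(1+\ell)^2v^2.$$

For $i\ge p$, set $\Psi(\xi)=r_i(x+\sigma\xi)/\sigma$. By Lemma 2.1,
$$P_i(X)=J\big(x+\sigma(\xi+\Psi(\xi))\big),\qquad \|\Psi(0)\|\sqrt\theta\le\ell^p\sqrt\theta/\tau\le\tfrac1{20}.$$
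The Lipschitz constant $\kappa=2\ell/(1-\ell)$ of $\Psi$ satisfies
$$\kappa(\sqrt d+2\sqrt\theta)\sqrt\theta\le\kappa\sqrt{5\theta(d+\theta)}\le\tfrac1{20}.$$
Lemma 2.2 now gives
$$\mathbb E\,h(P_i(X))\le M^2:=e^{2/5}(1+\ell)^2v^2+8\ell^2\eta.$$

With $Z_i=D\Phi(P_i(X))$ we have $u_{i+1}=e-Z_iu_i$, that is,
$$u_{i+1}-\bar w=(e-\bar w-Z_i\bar w)-Z_i(u_i-\bar w).$$
Thus $\|u_{i+1}-\bar w\|_{L^2}\le M+\ell\|u_i-\bar w\|_{L^2}$ for $i\ge p$. Since $\|u_p-\bar w\|\le3\ell\le1$,
$$\mathbb E\|u_{2p}-\bar w\|^2\le\Big(\frac M{1-\ell}+\ell^p\Big)^2\le\frac{5M^2}{4(1-\ell)^2}+5\ell^{2p}\le2v^2+\frac\eta{100}.$$

Finally, Gaussian integration by parts and (3.1) give
$$\|\mathbb Eu_{2p}-\bar w\|=\sigma^{-1}\big\|\mathbb E[(P_{2p}-J)(X)\langle\xi,e\rangle]\big\|\le2\ell^{2p}/\tau\le\eta/1000.$$

**Step 3.** We claim that $T$ and $\widehat R$ satisfy $A_2$.

*Proof of Step 3.* Firm nonexpansiveness gives $\|2w-e\|\le1$. Taking expectations,
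$$\|2\bar w-e\|^2+4v^2\le1,\qquad\text{and hence}\qquad\|\bar w\|^2+2v^2\le1.$$
Let $u'_{2p}$ be an independent copy of $u_{2p}$. Splitting second moments into mean and variance and using Step 2, we obtain
$$\mathbb E\|u_{2p}\|^2\le1+\eta/50,\qquad\mathbb E\|u_{2p}+u'_{2p}-e\|^2\le1+\eta/25.$$

The derivative of $T$ in the direction $e$ is $u_{2p}+(\partial_e\sigma)DP_{2p}(X)\xi$. Since $|\partial_e\sigma|\le\tau\ell$, the second term has $L^2$ norm at most $\eta/100$. So the directional derivatives of $T$ and $\widehat R$ have $L^2$ norm at most $1+\eta$ wherever $F\ne0$.

The zeros of $F$ form a closed convex set, on which both maps are the identity. This set meets the segment $[x,x']$ in a possibly empty subsegment. Integrating along $[x,x']$ and applying Minkowski's inequality proves $A_2$. $\square$

**Theorem 3.2.** *Let $\lambda>0$, $0<\eta\le1/3$ and $\Lambda=\log((2+\lambda L)d/\eta)$. There is a piecewise smooth $(\eta,\eta)$-resolvent method with*
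$$N\lesssim\Lambda^3\big(1+\min\{\lambda L\sqrt d,\ (\lambda L)^2/\eta\}\big).$$

*Proof.* Let $\gamma\le\min\{\lambda,1/L\}$, $\alpha=\gamma/\lambda$ and $\eta'=\alpha\eta/8$. Suppose that $T_0,T_1,\dots$ are independent $(\eta',\eta')$-resolvent methods for the step $\gamma$. If $\alpha=1$, use $T_0$. Otherwise iterate
$$z^0=x,\qquad z^{k+1}=T_k\big((1-\alpha)z^k+\alpha x\big).$$
Since $(1+\eta')(1+(1-\alpha)\eta)\le1+\eta$, every $z^k$ satisfies $A_2$ by induction.

Let $z^*=J_\lambda x$ and $q=(1-\alpha)z^*+\alpha x=z^*+\gamma F(z^*)$. Then $J_\gamma q=z^*$ and $\|F(q)\|\le2\|F(x)\|$. Applying $A_2$ for $T_k$, and then $A_1$ at $q$, shows that $E_k=\|z^k-z^*\|_{L^2}$ satisfies
$$E_{k+1}\le(1-\alpha/2)E_k+2\eta'\alpha\lambda\|F(x)\|,\qquad E_0\le\lambda\|F(x)\|.$$
So $A_1$ holds with $\delta=\eta$ once $k\ge(2/\alpha)\log(2/\eta)$.

There are two choices for $T_k$, each with $O(\Lambda)$ evaluations.

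- Take $\gamma L=\min\{\lambda L,\ 1/(A\sqrt d\,\Lambda)\}$ with a large absolute constant $A$. Then $\log(1/\eta')\lesssim\Lambda+\log A$, so Theorem 3.1 applies. Here $1/\alpha\lesssim1+\lambda L\sqrt d\,\Lambda$.
- Take $\gamma L=\min\{\lambda L,\ \eta/(16\lambda L),\ 1/10\}$. Then $2(\gamma L)^2\le\eta'$, so Lemma 2.1 lets us use $P_i$ without noise. Here $1/\alpha\lesssim1+(\lambda L)^2/\eta$.

The rules are smooth except where an answer vanishes. Each query after the first depends on the preceding answer through a function with null level sets, so the queries are distinct outside a closed null set. $\square$

We now show that these bounds are nearly optimal.

**Theorem 3.3.** *There is an absolute constant $c_0\in(0,1/3]$ with the following property. Let $\ell=\lambda L\le1$, and let $T$ be a piecewise smooth $(\delta,\eta)$-resolvent method with $N$ evaluations, where $\eta\ge0$ and $0<\delta\le c_0$.*

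(a) *We have $N\ge c_0\,\ell^2/(\eta+\ell/\sqrt d)$.*

(b) *If $T$ is deterministic and $\delta\le c_0\ell/\sqrt d$, then $N\ge c_0\,\ell^2/(\eta+\ell^2/d)$.*

Accuracy will force the output to respond to the Jacobians of $F$ at the query points. We then make these Jacobians oscillate, and show that too few evaluations cannot average the oscillation out.

Rescale so that $\lambda=1$. Condition $A_1$ for constant operators forces $N\ge1$, so we may assume $d\ge4$ and $\eta\le1$. Put
$$n=\lfloor d/2\rfloor,\qquad c=\ell/8,\qquad\mu=\begin{cases}c/\sqrt n&\text{in (a)},\\ c^2/n&\text{in (b)},\end{cases}\qquad\beta=\eta+\mu.$$
It suffices to derive a contradiction from
$$N\beta\le c_1c^2,\tag{3.2}$$
where $c_1$ is a small absolute constant. In case (a), (3.2) implies $N\le\sqrt n$.

Write $\mathbb R^d=\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R^{d-2n}$, and denote blocks by superscripts. For an $n\times n$ matrix $B$, let $W(B)$ have $21$-block $B$, $12$-block $-B^{\mathsf T}$, and zeros elsewhere. Define
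$$\Sigma=\operatorname{diag}(\mu I_n,\,cI_{d-n}),\qquad \bar Z=\Sigma+W(B),\qquad F_0(y)=\bar Zy+\nu(y),$$
$$\nu(y)=\epsilon\,e^{-\|y\|^2}\sum_{|\alpha|\le N}y^\alpha U_\alpha,$$
where $\alpha$ runs over multi-indices. The following *base data* are independent:

- the matrix $B$, uniform on the ball $\|B\|_F\le c$;
- the vectors $U_\alpha$, uniform on $[-1,1]^d$;
- the point $x$, centered Gaussian with covariance $\operatorname{diag}(I_n,\mu^2I_{d-n})$;
- the seed $\omega$.

Choose $\epsilon>0$ so small that always $\|\nu\|\le\delta c$ and $\|D\nu\|\le\mu/8$. Then $F_0\in\mathcal M_\ell$. Let $t=(x,a_1,\dots,a_N)$ be the transcript of the run on $F_0$.

**Step 1.** We claim that $t\in O_\omega$ almost surely.

*Proof of Step 1.* Fix $\omega$ and $B$. By absolute continuity, we may replace the $U_\alpha$ by Gaussian vectors. Suppose that $(x,a_1,\dots,a_{j-1})$ has a density. Then $y_1,\dots,y_j$ are almost surely distinct. By polynomial interpolation, evaluation at $y_j$ is linearly independent of the earlier evaluations. So $a_j$ is conditionally a nondegenerate Gaussian vector. By induction $t$ has a density, which proves the claim.

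For matrices $Z=(Z_1,\dots,Z_N)$, define
$$Y_j(Z)=\partial_x\varphi_j+\sum_{i<j}(\partial_{a_i}\varphi_j)Z_iY_i(Z),\qquad K(Z)=Y_{N+1}(Z),$$
with all partial derivatives taken at $t$. The function $K(Z)$ is affine in each $Z_j$. If a smooth operator produces the transcript $t$ and has Jacobian $Z_j$ at $y_j$, then $DT(x)=K(Z)$.

Put $Z_j^0=DF_0(y_j)$, $K=K(Z^0)$ and $Y_j=Y_j(Z^0)$. Changing only $Z_j^0$, by a matrix $G$, changes $K$ by $A_jGY_j$, where $A_j$ does not depend on $G$.

Let $e_1,\dots,e_d$ be the standard basis, and set $\Delta_k=(1+\eta)^2-\mathbb E\|Ke_k\|^2$. By $A_2$ and Fatou's lemma, $\Delta_k\ge0$.

**Step 2.** We claim that
$$\mathbb E\langle K^{21},B\rangle\le-c^2/5,\qquad\sum_{k\le n}\Delta_k\lesssim n\beta,\qquad\mathbb E\|K^{21}\|_F^2\lesssim n\beta.\tag{3.3}$$

*Proof of Step 2.* Let $M=(I+\bar Z)^{-1}$. The resolvent of $F_0$ differs from $M$ by at most $\delta c$ at every point. Also $\mathbb E[\|F_0(x)\|^2\mid B]\lesssim c^2$. So $A_1$ gives
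$$\mathbb E[\|Tx-Mx\|^2\mid B]\lesssim\delta^2c^2.$$

For fixed $F_0$, the map $x\mapsto\mathbb E_\omega Tx$ is Lipschitz. Its derivative is $\mathbb E_\omega K$ almost everywhere, because the difference quotients converge almost surely and are bounded in $L^2$. Gaussian integration by parts and Bessel's inequality yield
$$\sum_{k\le n}\big\|\mathbb E[(K-M)e_k\mid B]\big\|^2=\sum_{k\le n}\big\|\mathbb E[(Tx-Mx)x_k\mid B]\big\|^2\lesssim\delta^2c^2.$$

Block inversion gives
$$M^{11}=\Big((1+\mu)I+\frac{B^{\mathsf T}B}{1+c}\Big)^{-1},\qquad M^{21}=-\frac{BM^{11}}{1+c}.$$
Thus $\langle M^{21},B\rangle\le-\|B\|_F^2/2$. Since $\mathbb E\|B\|_F^2\ge c^2/2$, the first claim follows for small $c_0$.

Next, $\operatorname{tr}M^{11}\ge n-n\mu-c^2$. In both cases $c^2+\delta c\sqrt n\lesssim n\mu$. Hence
$$\mathbb E\|K^{11}\|_F^2\ge2\,\mathbb E\operatorname{tr}K^{11}-n\ge n-O(n\mu).$$
The other two claims follow from this and $\Delta_k\ge0$.

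For $i=1,2$, let $\Pi_i$ be the projection of $\mathbb R^n$ onto the orthogonal complement of the $i$th blocks of $y_1,\dots,y_N$. Put
$$D_j=\operatorname{tr}(\Pi_2A_j^{22})\operatorname{tr}(\Pi_1Y_j^{11})-\langle\Pi_2A_j^{21}\Pi_1,Y_j^{21}\rangle.$$

**Step 3.** We claim that
$$N\sum_j\mathbb ED_j^2\gtrsim n^4.\tag{3.4}$$

*Proof of Step 3.* Let $\widetilde B=\Pi_2B\Pi_1$. Then $\|B-\widetilde B\|_F^2\le2N\|B\|^2$. The standard bound for the norm of a Gaussian matrix gives $\mathbb E\|B\|^2\lesssim c^2/n$. By (3.2) and (3.3),
$$|\mathbb E\langle K^{21},B-\widetilde B\rangle|\lesssim c\sqrt{N\beta}\le\sqrt{c_1}\,c^2.$$
Hence $|\mathbb E\langle K^{21},\widetilde B\rangle|\ge c^2/10$ for small $c_1$.

Condition on $\omega$, $(U_\alpha)$ and $t$. The answers are successive linear measurements of $B$. They determine $B-\widetilde B$, and they leave $\widetilde B$ uniform on a centered ball in the space $\{H:H=\Pi_2H\Pi_1\}$.

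On this ball, $K^{21}$ is a polynomial in $\widetilde B$. Its derivative in the direction $H$ is
$$\sum_j\big(A_j^{22}HY_j^{11}-A_j^{21}H^{\mathsf T}Y_j^{21}\big).$$
So the vector field $\Pi_2K^{21}\Pi_1$ has divergence $\sum_jD_j$. The function $c^2-\|B\|_F^2$ vanishes on the boundary of the ball. The divergence theorem therefore gives
$$|\mathbb E\langle K^{21},\widetilde B\rangle|\le\tfrac12\,\mathbb E\Big[(c^2-\|B\|_F^2)\Big|\sum_jD_j\Big|\Big].$$
Since $B$ is uniform on a ball of dimension $n^2$, the factor $c^2-\|B\|_F^2$ has $L^2$ norm $O(c^2/n^2)$. The Cauchy–Schwarz inequality proves (3.4).

It remains to prove
$$\sum_j\mathbb ED_j^2\lesssim n^4\beta/c^2,\tag{3.5}$$
since (3.4) and (3.5) contradict (3.2) for small $c_1$.

We use the following observation. Let $G_1,\dots,G_N$ be bounded random matrices that are independent and centered given the base data. The terms in the multi-affine expansion of $K(Z^0+G)$ are then conditionally orthogonal. Consequently
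$$\mathbb E\|K(Z^0+G)e_k\|^2\le(1+\eta)^2\quad\Longrightarrow\quad\sum_j\mathbb E\|A_jG_jY_je_k\|^2\le\Delta_k.\tag{3.6}$$

**Step 4.** Let $\vartheta_1,\dots,\vartheta_r$ be independent uniform angles, and let $w_i$ be a smooth periodic function of $\vartheta_1,\dots,\vartheta_{i-1}$. For fixed vectors $b_i,q_i$, put
$$G(\vartheta)=\sum_iw_i\cos\vartheta_i\;b_iq_i^{\mathsf T}.$$
Suppose that always $G+G^{\mathsf T}\succeq-\Sigma$ and $\|G\|\le2c$. We claim that, for every $k$,
$$\sum_{j,i}\mathbb E(w_i^2)\;\mathbb E\big[\|A_jb_i\|^2\langle q_i,Y_je_k\rangle^2\big]\le2\Delta_k.\tag{3.7}$$

*Proof of Step 4.* Fix a small $\iota>0$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and $\mathbb Z^d$-periodic, equal to $1$ on $[\iota,1-\iota]^d$ and to $0$ near the faces of the unit cube. Draw $\zeta$ uniformly from $[0,1]^d$, and draw independent uniform angles $\vartheta_{i,Q}$ for every lattice cube $Q$.

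For $s>0$ and $y/s+\zeta\in Q$, define
$$\Theta_i(y)=s^{-i-1}\langle q_i,y\rangle+\vartheta_{i,Q},$$
$$\Gamma_s(y)=\chi(y/s+\zeta)\sum_is^{i+1}w_i(\Theta(y))\sin\Theta_i(y)\,b_i.$$
The map $\Gamma_s$ is smooth. Because $w_i$ depends only on earlier angles, we have, uniformly in $y$,
$$\Gamma_s=O(s^2),\qquad D\Gamma_s=\chi\,G(\Theta)+O(s).$$
Hence $F_0+\Gamma_s\in\mathcal M_\ell$ for small $s$.

Run the method on $F_0+\Gamma_s$. By Step 1, its transcript and its queries $y_j^s$ are within $O(s^2)$ of those for $F_0$, with a constant depending on the base data. The points $y_j$ are distinct, and each $y_j/s+\zeta$ is uniform modulo $\mathbb Z^d$. So, outside an event of probability at most $4Nd\iota+o(1)$, three things hold: the new transcript lies in $O_\omega$, the queries visit distinct cubes, and $\chi=1$ at each of them.

Put $\vartheta^{(j)}=\Theta(y_j^s)$ if the $j$th query visits a new cube, and use fresh uniform angles otherwise. The angles of a new cube are independent of the preceding run. Therefore the $\vartheta^{(j)}$ are independent, uniform, and independent of the base data.

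Let $G_j=G(\vartheta^{(j)})$. Outside the exceptional event, the Jacobian of the output is $K(Z^0+G)+o(1)$ in probability. Condition $A_2$ and Fatou's lemma give, for each $R>0$,
$$\mathbb E\min\{R,\|K(Z^0+G)e_k\|^2\}\le(1+\eta)^2+4RNd\iota+o(1)\qquad(s\to0).$$
The left side does not depend on $s$ or $\iota$. Let $s\to0$, then $\iota\to0$, then $R\to\infty$, and apply (3.6). The variables $w_i\cos\vartheta_i$ are centered and orthogonal, with second moments $\mathbb E(w_i^2)/2$. This proves (3.7).

**Step 5.** We claim that (3.5) holds in case (a).

*Proof of Step 5.* We apply Step 4 twice.

First take $r=d$, $w_i=1$, $q_i=\Sigma^{1/2}e_i$ and $b_i=\frac12\Sigma^{1/2}e_{i+m}$, with indices modulo $d$. Then $G=\frac12\Sigma^{1/2}V\Sigma^{1/2}$ with $\|V\|\le1$, so Step 4 applies. Sum (3.7) over $m\le d$ and $k\le n$, and use (3.3). Keeping two groups of terms, we get
$$\sum_j\mathbb E\big[\|A_j^{22}\|_F^2\|Y_j^{11}\|_F^2+\|A_j^{21}\|_F^2\|Y_j^{21}\|_F^2\big]\lesssim\frac{n^2\beta}{c\mu}=\frac{n^{5/2}\beta}{c^2}.\tag{3.8}$$

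Next fix $k\le n$ and $\kappa=\pm1/(2\sqrt n)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Take $r=n$ and
$$b_i=\tfrac c2(e_{n+i}-\kappa e_k),\qquad q_i=e_{n+i}+\kappa e_k,$$
$$w_i=\psi(\Xi_{i-1}/\sqrt n),\qquad\Xi_i=\sum_{l\le i}w_l\cos\vartheta_l,\qquad \Xi_0=0.$$
The walk stops once $|\Xi_i|\ge2\sqrt n$, so $|\Xi_n|\le3\sqrt n$. Therefore
$$G+G^{\mathsf T}=c\sum_iw_i\cos\vartheta_i\;e_{n+i}e_{n+i}^{\mathsf T}-c\kappa^2\Xi_n\,e_ke_k^{\mathsf T}\succeq-\Sigma.$$
Also $\|G\|\le\frac c2(1+|\kappa|\sqrt n)^2\le2c$. Since $\mathbb E\,\Xi_i^2\le n/2$, Chebyshev's inequality gives $\mathbb Ew_i^2\ge1/2$.

Drop the index $j$ for a moment, and keep only coordinate $n+i$ of $Ab_i$. Then
$$\|Ab_i\|^2\langle q_i,Ye_k\rangle^2\ge\tfrac{c^2}4\big[(A^{22}_{ii}-\kappa A^{21}_{ik})(Y^{21}_{ik}+\kappa Y^{11}_{kk})\big]^2.$$
The part of the bracket that is odd in $\kappa$ is $\kappa\,m_{ik}$, where
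$$m_{ik}=A^{22}_{ii}Y^{11}_{kk}-A^{21}_{ik}Y^{21}_{ik}.$$
So the average of the squared bracket over the two signs of $\kappa$ is at least $m_{ik}^2/(4n)$. Moreover,
$$\sum_{i,k}m_{ik}=D^0:=\operatorname{tr}A^{22}\operatorname{tr}Y^{11}-\langle A^{21},Y^{21}\rangle,$$
and hence $(D^0)^2\le n^2\sum_{i,k}m_{ik}^2$. Summing (3.7) over $k\le n$ gives
$$\sum_j\mathbb E(D_j^0)^2\lesssim n^4\beta/c^2.$$

Finally, $I-\Pi_1$ and $I-\Pi_2$ have rank at most $N$, so
$$|D_j-D_j^0|\le2\sqrt{Nn}\,\|A_j^{22}\|_F\|Y_j^{11}\|_F+\|A_j^{21}\|_F\|Y_j^{21}\|_F.$$
By (3.8) and $N\le\sqrt n$, we get $\sum_j\mathbb E(D_j-D_j^0)^2\lesssim n^4\beta/c^2$. This proves (3.5).

**Step 6.** We claim that (3.5) holds in case (b).

*Proof of Step 6.* Fix the base data, and let $G_1,\dots,G_N$ be skew matrices of norm at most $c$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, satisfies $r|\chi'(r)|\le\mu/(2c)$, and has arbitrarily small support. A cutoff varying slowly in $\log r$ has these properties.

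When the supports are disjoint and each contains only its own query, the operator
$$F_0(y)+\sum_j\chi(\|y-y_j\|)\,G_j(y-y_j)$$
belongs to $\mathcal M_\ell$. It produces the transcript $t$ and has Jacobian $Z_j^0+G_j$ at $y_j$. Since $T$ is deterministic, $A_2$ gives $\|K(Z^0+G)\|\le1+\eta$.

Now take $G_j=cW(H_j)$ with $H_j=\Pi_2V_j\Pi_1$, where the $V_j$ are independent Haar orthogonal matrices. By (3.6) and (3.3),
$$\sum_j\mathbb E\|(A_jG_jY_j)^{21}\|_F^2\lesssim n\beta.$$
The entries of $V_j$ are uncorrelated with variance $1/n$, so
$$\mathbb E_V\langle(A_jG_jY_j)^{21},H_j\rangle=cD_j/n.$$
As $\|H_j\|_F^2\le n$, this gives $\mathbb E_V\|(A_jG_jY_j)^{21}\|_F^2\ge c^2D_j^2/n^3$. Thus (3.5) holds, and Theorem 3.3 is proved. $\square$

**Corollary 3.4.**

(a) *Let $\lambda L\le1$ and $0<\eta\le c_0$. Up to a factor $O(\log^3(d/\eta))$, the least number of evaluations of a piecewise smooth randomized $(\eta,\eta)$-resolvent method is*
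$$1+\min\{\lambda L\sqrt d,\ (\lambda L)^2/\eta\}.$$

(b) *Let $d$ be large, let $\eta=d^{-3}$, and let $\lambda$ be the largest step allowed in Theorem 3.1. Then (2.1) is an $(\eta,\eta)$-resolvent method with 27 evaluations, whereas every deterministic piecewise smooth one needs $\Omega(d)$.*

*Proof.* Part (a) combines Theorems 3.2 and 3.3(a). For (b), $p=13$ is admissible because $\ell\le1/(100\sqrt d)$. For large $d$ we have $\eta\le\ell^2/d$ and $\eta\le c_0\ell/\sqrt d$, so Theorem 3.3(b) applies. $\square$

For $\lambda L>1$, restricting the operator class in Theorem 3.3 still gives $N\gtrsim\min\{\sqrt d,1/\eta\}$. We do not determine the optimal dependence on $\lambda L$ in that range.

## 4 Applications

Let $S$ be nonexpansive, let $g$ be a $\rho$-contraction, and let $T$ be as in Theorem 3.1. For $\alpha\in(0,1]$, the viscosity step
$$x\mapsto\alpha g(x)+(1-\alpha)S(Tx)$$
has mean-square Lipschitz constant at most $1-\alpha(1-\rho)+\eta$. It is thus a mean-square contraction when $\eta<\alpha(1-\rho)$. This recovers, for unconstrained variational inequalities, the kind of estimate sought in [1].

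Constraints can be handled with the reflection $\widehat R$. We insert it in a Halpern iteration for the Peaceman–Rachford map; see [14] for related anchored splitting methods. Let $\mathrm{Pr}_C$ be the projection onto $C$, let $N_C$ be the normal cone, and put $R_C=2\mathrm{Pr}_C-I$.

**Theorem 4.1.** *Let $F\in\mathcal M_L$, let $x^*$ solve $VI(F,C)$, and let $0<\varepsilon\le1/3$. Put*
$$\Lambda=\log(d/\varepsilon),\qquad\lambda L=\frac1{A\sqrt d\,\Lambda},\qquad m=\Big\lceil\frac4{\lambda L\varepsilon}\Big\rceil,\qquad\eta=\frac1{12m^2},$$
*where $A$ is a sufficiently large absolute constant. With independent copies $\widehat R_k$ of the map in Theorem 3.1, define*
$$z^0=x,\qquad z^{k+1}=\tfrac1{k+2}\,x+\tfrac{k+1}{k+2}\,R_C(\widehat R_kz^k),\qquad t(x)=\mathrm{Pr}_C(\widehat R_{m-1}z^{m-1}).$$
*With the least admissible $p$, this takes $O(\sqrt d\,\varepsilon^{-1}\Lambda^2)$ evaluations and projections. For all $x,x'$,*
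$$\big\|\operatorname{dist}\big(0,F(t(x))+N_C(t(x))\big)\big\|_{L^2}\le\varepsilon\big(L\|x-x^*\|+\|F(x^*)\|\big),$$
$$\|t(x)-t(x')\|_{L^2}\le(1+\varepsilon)\|x-x'\|.$$

*Proof.* Since $\log(1/\eta)\lesssim\Lambda+\log A$, Theorem 3.1 applies for large $A$, with $p\lesssim\Lambda$. This gives the count. By induction, the mean-square Lipschitz constant of $t$ is at most $(1+\eta)^m\le1+\varepsilon$.

Let $R=2J_\lambda-I$ and $D=\|x-x^*\|+\lambda\|F(x^*)\|$. Let $\bar z^k$ be the iterates obtained with $R$ in place of $\widehat R_k$. The nonexpansive map $R_CR$ fixes $z^*=x^*+\lambda F(x^*)$. Hence $\|\bar z^k-z^*\|\le D$ and $\lambda\|F(\bar z^k)\|\le2D$.

Theorem 3.1 gives
$$\|\widehat R_kz^k-R\bar z^k\|_{L^2}\le(1+\eta)\|z^k-\bar z^k\|_{L^2}+4\eta D.$$
By induction, the left side is at most $12\eta mD=D/m$ for $k=m-1$.

The map
$$\varrho(w)=\lambda^{-1}(w-\mathrm{Pr}_Cw)+F(\mathrm{Pr}_Cw)$$
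is $2/\lambda$-Lipschitz, and $\varrho(w)\in(F+N_C)(\mathrm{Pr}_Cw)$. Put $\bar z=\bar z^{m-1}$, $y=J_\lambda\bar z$ and $\bar t=\mathrm{Pr}_C(R\bar z)$. Then
$$R\bar z=y-\lambda F(y),\qquad \bar z-R_CR\bar z=2(y-\bar t).$$
Lemma 2.3 yields $\|y-\bar t\|\le D/m$, so $\|\varrho(R\bar z)\|\le2D/(\lambda m)$. Therefore
$$\|\varrho(\widehat R_{m-1}z^{m-1})\|_{L^2}\le\frac{4D}{\lambda m}\le\varepsilon LD.\qquad\square$$

Theorem 3.3 concerns approximations of the resolvent. It does not show that the total count in Theorem 4.1 is optimal.

## References

1. The source article, on a viscosity extragradient scheme for monotone Lipschitz-type equilibrium problems and fixed points of a nonexpansive mapping; see its scheme (2.4)–(2.5) and inequality (3.6).
2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems. *Math. Student* 63 (1994).
3. S. Takahashi, W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. *J. Math. Anal. Appl.* 331 (2007).
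4. G. M. Korpelevich, The extragradient method for finding saddle points and other problems. *Matecon* 12 (1976).
5. E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261.
6. A. Attia, T. Koren, Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
7. L. Zhang, J. Yang, A. Karbasi, N. He, Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. arXiv:2310.17759.
8. A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15 (2004).
9. R. Ramer, On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15 (1974).
10. K. Burrage, J. C. Butcher, Stability criteria for implicit Runge–Kutta methods. *SIAM J. Numer. Anal.* 16 (1979).
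11. S. Müller, V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157 (2003).
12. S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to L¹ estimates. *Arch. Ration. Mech. Anal.* 175 (2005).
13. F. Lieder, On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15 (2021).
14. Q. Tran-Dinh, Y. Luo, Halpern-type accelerated and splitting algorithms for monotone inclusions. arXiv:2110.08150.
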